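# Agnostic learning of polynomial threshold functions in time $d^{O(k)}$ under randomly shifted Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial threshold function (PTF) of degree $k$ on $\mathbb R^d$ has $O(d^k)$ coefficients. Yet the best known algorithms for learning it to error $\mathrm{opt}+\varepsilon$ under Gaussian inputs take time $d^{\tilde O(k^2/\varepsilon^2)}$, and statistical query algorithms cannot do much better. We show that this barrier disappears when the mean of the inputs is slightly perturbed at random. For an arbitrary conditional law of the labels, a three-step method attains error $\mathrm{opt}+\varepsilon$ from $\Lambda d^k$ random examples in time $\Lambda d^{4k}$. The factor $\Lambda$ is free of $d$ and doubly exponential in $\mathrm{poly}(k/\varepsilon)$, and the order $d^k$ of the sample size is optimal. The guarantee extends to Boolean functions of several PTFs and to Lipschitz functions of several polynomials, with no condition on their rank. The proof shows that, at a random point, derivatives of the smoothed regression function along a few linear directions expose all of its influential polynomial features.

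## 1 Introduction

Polynomial threshold functions are among the basic nonlinear classifiers. They include quadratic discriminant rules and support vector machines with polynomial kernels. A learner for this class should ideally meet three requirements. It should assume nothing about the labels. Its error should be within $\varepsilon$ of the error $\mathrm{opt}$ of the best PTF. Its cost should be polynomial in the number $d^k$ of coefficients, with an exponent that does not grow as $\varepsilon$ decreases.

Even for Gaussian inputs, known methods give up one of these requirements. Linear programming needs noiseless labels. Robust methods tolerate arbitrary labels in time $d^{O(k)}$, but their error is a fractional power of $\mathrm{opt}$ [8, 12]. Polynomial regression [16, 19] attains $\mathrm{opt}+\varepsilon$ in time $d^{O(k^2/\varepsilon^4)}$ [18], recently improved to $d^{\tilde O(k^2/\varepsilon^2)}$ [21]. This nearly matches the statistical query lower bound $d^{\Omega(k^2/\varepsilon^2)}$ of [10], and there is cryptographic hardness already for $k=1$ [11].

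Smoothed analysis asks whether such hardness survives a small random change of the input law. Kalai, Samorodnitsky and Teng [17] fix the labels first and then perturb the mean of a product distribution. In this model they learn decision trees agnostically. Chandrasekaran and Klivans [2] learn juntas under perturbed Markov random fields. The work closest to ours is that of Cornacchia, Mikulincer and Mossel [4]. They show that a random shift of a Gaussian makes well-specified single-index models easy, and they leave multi-index models open. A different notion of smoothing, which perturbs the benchmark classifier, is studied in [3].

Another line of research lowers the cost by learning features. Diakonikolas et al. [9] use label queries to learn multi-index models agnostically in time $\mathrm{poly}(d)$ times a dimension-free factor. This approach needs a benchmark that depends on few *linear* features, whereas a quadratic form of full rank can be nearly independent of every low-dimensional projection. Nonlinear features are learned in [20, 24], for well-specified targets under structural and nondegeneracy conditions. To our knowledge, no agnostic learner for general PTFs of degree $k\ge2$ was known to achieve $\mathrm{opt}+\varepsilon$ with an exponent of $d$ free of $\varepsilon$, either with smoothing or with queries.

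This article gives such a learner for every $k$. Let the inputs follow $N(\mu,I)$, where $\mu$ is an arbitrary vector perturbed by $N(0,\sigma^2I)$. With probability $1-\delta$, the proposed method attains error $\mathrm{opt}+\varepsilon$ using
$$
\Lambda d^{k}\ \text{examples and}\ \Lambda d^{4k}\ \text{time},\qquad \Lambda=(\sigma\delta)^{-2^{O(k^2/\varepsilon^4)}} .
$$
The main new ingredient is a structure theorem for derivatives at a random point. It holds simultaneously for all candidate feature spaces, which matters because the spaces found by the learner depend on the perturbation.

The algorithm combines this theorem with known devices. Estimating derivatives through a kernel and hard-thresholding their norms is used for variable selection in [14], and thresholding a gradient outer product is used in [9]. Growing a subspace one direction at a time follows [5, 7]. The last step is a calibrated form of boosting [13, 22].

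Section 2 describes the method and Section 3 states its guarantees. Section 4 applies them to PTFs and to Lipschitz functions of polynomials. Section 5 treats label queries, and Section 6 is a summary. All proofs are in the Appendix.

## 2 Proposed method

### 2.1 Derivatives of the smoothed regression function

We observe independent copies of $(x,y)\in\mathbb R^d\times[-1,1]$, where $x\sim N(\mu,I)$ and $\mu$ is unknown. Let $f(x)=E(y\mid x)$. Throughout, $\xi,\xi',\zeta,g$ are independent standard Gaussian vectors, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and $\mathrm{sign}(0)=1$.

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For a tensor $T$ of order $j$, let $\|T\|_{\rm inj}$ be the maximum of $|\langle T,w_1\otimes\cdots\otimes w_j\rangle|$ over unit vectors $w_l$. If $B$ has order $i\le j$, then $T[B]$ is the contraction of the first $i$ slots of $T$ with $B$.

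The Hermite tensors are $H_j(x)=E_g(x+\mathrm ig)^{\otimes j}$. For a tensor $Z$ of order $j$, put $H_Z=\langle Z,H_j\rangle$. Then $\|H_Z(\xi)\|_2^2=j!\,|\mathrm{Sym}\,Z|^2$, and different orders are orthogonal. For measurable $u:\mathbb R^d\to[-1,1]$, differentiating the Gaussian kernel gives the symmetric tensors
$$
T_j^u(z):=\nabla_z^j\,E\,u(z+\xi)=E\big[u(z+\xi)H_j(\xi)\big],\qquad |T^u_j(z)|\le\sqrt{j!}. \tag{1}
$$
The bound follows from the Cauchy–Schwarz inequality. We abbreviate $T_j=T_j^f(\mu)=E[yH_j(x-\mu)]$.

### 2.2 Derivative-based feature learning

Fix integers $k\ge1$ and $R\ge\max(k,2)$. A *feature system* is a list $V=(V_1,\dots,V_k)$ of subspaces $V_i\subset(\mathbb R^d)^{\otimes i}$. It is *$\kappa$-sufficient for $u$* if
$$
\big|T^u_j(\mu)[B]\big|\le\kappa\quad\text{for all } i\le k,\ i\le j\le R\ \text{ and all unit } B\perp V_i .
$$
An *atom* is a tensor $Z=B_1\otimes\cdots\otimes B_r$ of total order at most $R$, whose factors have orders in $\{1,\dots,k\}$ and norms at most one. The scalar $1$ is also an atom.

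The aim is to find a sufficient system whose dimensions are free of $d$, without estimating all $d^R$ entries of $T_R$.

> **Algorithm 1.**
>
> Step 1: Find the linear features $V_1$ by thresholding estimated derivatives.
>
> Step 2: Find the polynomial features $V_2,\dots,V_k$ by differentiating along $V_1$.
>
> Step 3: Fit a bounded predictor by boosting over products of features.

The steps use thresholds $\eta,\lambda,\alpha$ specified in Section 2.3. We first compute a sample mean $\hat\mu$. Every later estimate uses fresh data.

Given an orthonormal basis $(v_s)$ of $V_1$, let $M_{i,j}$ be the matrix with $d^i$ rows whose columns are the tensors $T_j[v_{s_1}\otimes\cdots\otimes v_{s_{j-i}}]$. In particular, $M_{i,i}$ has the single column $T_i$. Each entry equals $E[yH_Z(x-\mu)]$ for a product $Z$ of unit vectors. Averaging $yH_Z(x-\hat\mu)$ over a sample gives an estimate $\hat M_{i,j}$, and $\hat T_2$ is obtained in the same way.

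**Step 1.** Start with the span $V_1$ of the eigenvectors of $\hat T_2$ whose eigenvalues exceed $\eta/2$ in absolute value. Let $P$ be the projector onto $V_1$, and estimate $M_{1,1},\dots,M_{1,R}$. If $\|(I-P)\hat M_{1,j}\|_{\rm op}>\eta/2$ for some $j$, add a top left singular vector of $(I-P)\hat M_{1,j}$ to $V_1$ and estimate again. Otherwise stop.

**Step 2.** For $2\le i\le k$, let $V_i$ be the span of the columns of $\hat M_{i,i},\dots,\hat M_{i,R}$.

**Step 3.** Maintain a predictor $\pi:\mathbb R^d\to[-1,1]$, initially zero, and repeat the following round.

(a) For $i\le k$, estimate by simulation the $d^i\times d^i$ matrix
$$
\Gamma_i^\pi=E\Big[\pi\Big(\hat\mu+\tfrac{\zeta+\xi}{\sqrt2}\Big)\,\pi\Big(\hat\mu+\tfrac{\zeta+\xi'}{\sqrt2}\Big)\,H_i(\xi)H_i(\xi')^T\Big]. \tag{2}
$$
This needs no examples, since $\pi$ is known. Let $V_i^\pi$ be spanned by the eigenvectors of the symmetrized estimate with eigenvalues above $2\lambda$.

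(b) Choose an orthonormal basis of each $V_i+V_i^\pi$. Call an atom *basic* if all its factors are basis elements. For each basic atom $Z$ of order $j$, draw Gaussian vectors $g_1,\dots,g_N$ and set
$$
\hat H_Z(x)=\frac1N\sum_{s=1}^N\mathrm{Re}\,\big\langle Z,(x-\hat\mu+\mathrm ig_s)^{\otimes j}\big\rangle .
$$
Each summand factorizes, so it can be evaluated in $O(Rd^k)$ operations. The *tests* are $\pi$, $\mathrm{sign}(\pi)$ and the functions $\hat H_Z/(2\sqrt{R!})$.

(c) Estimate $E[(y-\pi(x))t(x)]$ for each test $t$. If no estimate exceeds $3\alpha/4$ in absolute value, output $\pi$. Otherwise pick a test whose estimate does, replace $\pi$ by $\pi\pm\alpha t/2$ according to the sign of that estimate, and clip the result to $[-1,1]$.

**Remark 1.** The following example explains why Step 2 can work. Let $y$ be a function of $x^TQx-\mathrm{tr}\,Q$, where $Q$ is symmetric, $|Q|=1$ and $\|Q\|_{\rm op}$ is tiny. At $\mu=0$, linear features are nearly useless. At a random $\mu$, the quadratic form acquires the linear term $2(Q\mu)^T\xi$, whose size is of order $\sigma$. Step 1 can find the direction $Q\mu$, and derivatives of the Hessian along it reveal $Q$.

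### 2.3 Tuning

Let $A\ge1$, $\varepsilon,\delta\in(0,1/2]$ and $\sigma\in(0,1]$. Set
$$
\kappa=\frac{\varepsilon}{32RA},\qquad a_0=\frac{\sigma\delta\kappa}{256R^2\sqrt{(R+2)!}},\qquad \eta=\Big(\frac{a_0}{R}\Big)^{64^{3R+1}},
$$
$$
\lambda=\frac{\kappa^2}{12\cdot2^RR!},\qquad D=R\Big(\frac{64R!}{\eta^2}\Big)^R+\frac{k!}{\lambda},\qquad \alpha=\frac{\varepsilon}{64AD^{R/2}\sqrt{R!}} .
$$
None of these depends on $d$. The sample and simulation sizes are given in the proof of Theorem 2. The algorithm aborts if a feature space has dimension above $D$, or if Step 3 makes more than $4/\alpha^2$ updates. Time is counted in real arithmetic operations and Gaussian draws, with cubic cost for spectral decompositions.

## 3 Sufficiency and agnostic guarantees

The only assumption on the data is the following.

**Assumption 1.** A conditional law of $y\in[-1,1]$ given $x$ and a vector $\mu_0$ are fixed arbitrarily. Then $\mu\sim N(\mu_0,\sigma^2I)$ is drawn once, and all examples have $x\sim N(\mu,I)$.

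This is the Gaussian version of the model of [17]. The function $f$ may be discontinuous and may depend on all $d$ variables. The order of the choices is essential, because labels chosen after $\mu$ could be a translate of a hard instance.

Call a feature system *$\eta$-closed* if it satisfies two conditions.

- **(C1)** $|T_2[v]|\le\eta$ for all unit $v\perp V_1$.
- **(C2)** $|\langle T_j,B\otimes v_1\otimes\cdots\otimes v_{j-i}\rangle|\le\eta$ for all $i\le k$, $i\le j\le R$, unit $B\perp V_i$ and unit $v_1,\dots,v_{j-i}\in V_1$.

Steps 1 and 2 enforce these conditions. They involve at most $\max(k,2)$ slots outside $V_1$, whereas sufficiency involves all $j$ slots.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta/2$ over $\mu$, every $\eta$-closed feature system is $\kappa$-sufficient for $f$.*

No such statement holds at a fixed $\mu$. For $R>\max(k,2)$, one can have $T_1=\dots=T_{R-1}=0$ and $T_R\neq0$, and the zero system is then closed.

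We next describe the benchmarks with which the method competes.

**Assumption 2.** The class $\mathcal H$, which may depend on $\mu$, consists of functions $h:\mathbb R^d\to[-1,1]$. For each $h\in\mathcal H$ there are atoms $Z_s$ and reals $c_s$ such that
$$
\sum_s|c_s|\le A,\qquad E\Big|h(x)-\sum_sc_sH_{Z_s}(x-\mu)\Big|\le\frac{\varepsilon}{16}.
$$

Assumption 2 says nothing about the labels. It also places no rank condition on the factors of the atoms.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\Lambda=(A/(\sigma\delta\varepsilon))^{C^R}$ for a sufficiently large absolute constant $C$. Algorithm 1 uses at most $\Lambda d^k$ examples and time $\Lambda d^{4k}$, and its output $\pi$ can be evaluated in time $\Lambda d^k$. With probability at least $1-\delta$ over $\mu$, the sample and the simulations,*
$$
E(y-\pi(x))^2\le\inf_{h\in\mathcal H}E(y-h(x))^2+\varepsilon .
$$
*If $y$ and the members of $\mathcal H$ take values in $\{\pm1\}$, then on the same event*
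$$
P\big(y\ne\mathrm{sign}\,\pi(x)\big)\le\inf_{h\in\mathcal H}P\big(y\ne h(x)\big)+\varepsilon .
$$

Thus the approximation degree $R$, which is the exponent of $d$ in polynomial regression, now enters only through $\Lambda$.

## 4 Theoretical examples

### 4.1 Polynomial threshold functions

Let $\mathcal P_{k,m}$ consist of the functions $\Phi(\mathrm{sign}\,p_1,\dots,\mathrm{sign}\,p_m)$, where $\Phi:\{\pm1\}^m\to\{\pm1\}$ is arbitrary and each $p_l$ is a polynomial of degree at most $k$ on $\mathbb R^d$.

**Corollary 1.** *Suppose Assumption 1 holds with $y\in\{\pm1\}$. With probability at least $1-\delta$, Algorithm 1 yields a classifier with error at most $\inf_{h\in\mathcal P_{k,m}}P(y\ne h(x))+\varepsilon$. It uses $\Lambda d^k$ examples and time $\Lambda d^{4k}$, where*
$$
\Lambda=(\sigma\delta)^{-2^{O(m^2k^2/\varepsilon^4)}} .
$$

The exponent of $d$ depends on neither $\varepsilon$ nor $m$. For example, intersections of any fixed number of ellipsoids are agnostically learnable from $O(d^2)$ examples in time $O(d^8)$, at any fixed accuracy, confidence and $\sigma$. The order of the sample size cannot be reduced, even for noiseless labels and unlimited computation.

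**Proposition 1.** *For each $k$ there are $\varepsilon_k,c_k>0$ such that the following holds for all large $d$. Take $\mu_0=0$ and $\sigma\le1$ in Assumption 1. Suppose a learner, which may know $\mu$, attains error at most $\varepsilon_k$ with probability at least $1/2$ whenever $y$ is a degree-$k$ PTF of $x$. Then its sample size is at least $c_kd^k$.*

### 4.2 Lipschitz functions of polynomial features

For $L\ge1$, let $\mathcal L_{k,m,L}$ consist of the functions $\phi(p_1,\dots,p_m)$, where $\phi:\mathbb R^m\to[-1,1]$ is $L$-Lipschitz and each $p_l$ has degree at most $k$ and variance at most one under $N(\mu,I)$.

**Corollary 2.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 attains squared error at most $\inf_{h\in\mathcal L_{k,m,L}}E(y-h(x))^2+\varepsilon$. It uses $\Lambda d^k$ examples and time $\Lambda d^{4k}$, where $\Lambda=(\sigma\delta)^{-2^{O(L^2mk/\varepsilon^2)}}$.*

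For $k=1$ these are the multi-index models discussed in [4]. For $k\ge2$ they are hierarchical models of the kind studied in [20, 24]. Those papers analyze gradient training, which we do not. On the other hand, Corollary 2 allows arbitrary polynomials, an arbitrary bounded Lipschitz link and a misspecified model.

## 5 An extension: learning with queries

Suppose the learner may also request an independent label at any point of its choice. Then the matrices (2) can be estimated for $f$ itself. This replaces Steps 1 and 2, and no perturbation is needed.

**Theorem 3.** *Let $x\sim N(0,I)$, let the conditional law of $y\in[-1,1]$ be arbitrary, and suppose Assumption 2 holds. With label queries, the error bounds of Theorem 2 are attained with probability at least $1-\delta$ in time $(AR!/\varepsilon)^{O(R)}\delta^{-O(1)}d^{4k}$. In particular, $\mathcal P_{k,m}$ is agnostically learnable with queries in time $2^{\mathrm{poly}(mk/\varepsilon)}\delta^{-O(1)}d^{4k}$.*

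For $k=1$, the matrix (2) is a smoothed gradient outer product, and a bound of the form $\mathrm{poly}(d)\,2^{\mathrm{poly}(m/\varepsilon)}$ is due to [9]. Theorem 3 removes the requirement that the benchmark depend on a low-dimensional subspace.

## 6 Summary

A small random shift of Gaussian inputs reduces the cost of agnostically learning degree-$k$ PTFs from $d^{\tilde O(k^2/\varepsilon^2)}$ to $d^{O(k)}$ times a dimension-free factor. The sample size has the optimal order $d^k$. The reason is that, at a random point, linear features give access to all influential polynomial features.

The result concerns the dependence on the dimension. The factor $\Lambda$ is far too large for practical use, and we do not know whether it can be made singly exponential, as it is with queries. The learner is also improper. It would be interesting to output a PTF, and to treat perturbed product distributions on the hypercube.

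## Appendix: technical proofs

We use standard facts on Gaussian space [15, 23]: Hermite expansions, the Poincaré inequality $\mathrm{Var}\,F(\xi)\le E|\nabla F(\xi)|^2$, concentration of Lipschitz functions, and hypercontractivity. The last states that $\|\,|F|\,\|_q\le(q-1)^{k/2}\|\,|F|\,\|_2$ for $q\ge2$ and vector-valued polynomials $F$ of degree at most $k$.

### A.1 Two lemmas on matrices at a random point

In both lemmas, $J$ is a smooth function from $\mathbb R^d$ to matrices of any fixed size, with $|J|,|\nabla J|,|\nabla^2J|\le1$ everywhere. Also $\mu\sim N(\mu_0,\sigma^2I)$ and $0<a\le\min(\sigma,1/256)$.

Both proofs start with the same localization. Put $s=a^2$ and write $\mu=z+s\xi$, where $z\sim N(\mu_0,(\sigma^2-s^2)I)$ is independent of $\xi$. Condition on $z$, and define
$$
\bar J=E_\xi J(\mu),\qquad S_l=E_\xi\,\partial_lJ(\mu),\qquad S=(S_1,\dots,S_d),\qquad \mathcal R=J(\mu)-\bar J-s\sum_l\xi_lS_l .
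$$
Then $|\bar J|,|S|\le1$. The Poincaré inequality, applied entrywise, gives $E|\nabla J(\mu)-S|^2\le s^2$. The remainder $\mathcal R$ is centered and has $\xi$-gradient $s(\nabla J(\mu)-S)$, so $E|\mathcal R|^2\le s^4$. Hence
$$
P\big(|\nabla J(\mu)-S|>a/8\big)\le64a^2,\qquad P\big(|\mathcal R|>sa/8\big)\le64a^2. \tag{3}
$$

Where a matrix function has locally constant rank, its derivative vanishes between its left and right kernels. The first lemma is a dimension-free approximate version of this classical fact.

**Lemma 1.** *Let $\mathcal B,\mathcal C$ be fixed compact sets of unit vectors. With probability at least $1-a$, every pair $(b,c)\in\mathcal B\times\mathcal C$ with*
$$
\max_{c'\in\mathcal C}|b^TJ(\mu)c'|\le a^{32},\qquad \max_{b'\in\mathcal B}|b'^TJ(\mu)c|\le a^{32} \tag{4}
$$
*satisfies $|b^T\partial_wJ(\mu)c|\le a$ for all unit $w$.*

**Proof.** Let $W\subset\mathbb R^d$ be spanned by the singular directions of the map $w\mapsto\sum_lw_lS_l$ with singular values above $a/8$. Then $\dim W\le64/a^2$. Fix an orthonormal basis of $W$ depending only on $z$.

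Suppose $|\nabla J(\mu)-S|\le a/8$. For any unit $b,c$, the vector $(b^T\partial_lJ(\mu)c)_{l\le d}$ then has a component of norm at most $a/4$ orthogonal to $W$. If its norm exceeds $a$, some basis vector $w$ of $W$ satisfies
$$
|b^T\partial_wJ(\mu)c|\ge\frac{3a}4\cdot\frac a8\ge\beta:=a^3 . \tag{5}
$$

Fix a basis vector $w$, and condition also on the component of $\xi$ orthogonal to $w$. Then $\mu=z'+tw$ with $z'$ fixed and $t\sim N(0,s^2)$. Write $J(t)$ for $J(z'+tw)$. Let $\mathcal E$ be the closed set of $t$ at which some pair satisfies both (4) and (5). Set
$$
N=\lceil5/\beta^2\rceil,\qquad \rho=\beta/(8N),\qquad \Delta=2a^{32}/\rho .
$$

We claim that no interval of length $\rho$ contains $N$ points of $\mathcal E$ at mutual distances at least $\Delta$. Suppose $t_1,\dots,t_N$ are such points, with pairs $(b_u,c_u)$. Let $K=J'(t_1)$, so that $|K|\le1$ and $|J'(t)-K|\le\rho$ on the interval. For $u\ne v$, condition (4) at $t_u$ and at $t_v$ gives
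$$
|b_u^T(J(t_v)-J(t_u))c_v|\le2a^{32}.
$$
Dividing by $|t_v-t_u|$ shows that $|b_u^TKc_v|\le2\rho$. By (5), $|b_u^TKc_u|\ge\beta-\rho$. So all singular values of the $N\times N$ matrix $G=(b_u^TKc_v)$ are at least $\beta-2\rho N\ge\beta/2$.

In particular, the $b_u$ are linearly independent, and so are the $c_u$. Take QR factorizations $(b_1,\dots,b_N)=Q_1U_1$ and $(c_1,\dots,c_N)=Q_2U_2$. The columns are unit vectors, so $|\det U_1|,|\det U_2|\le1$. The arithmetic–geometric mean inequality for squared singular values gives
$$
(\beta/2)^N\le|\det G|\le|\det(Q_1^TKQ_2)|\le(|K|^2/N)^{N/2}.
$$
Thus $N\le4/\beta^2$, a contradiction. This proves the claim.

By the claim, $\mathcal E$ meets each interval of length $\rho$ in measure at most $2N\Delta$. Partition the line into such intervals, with an endpoint at zero. The maxima of the $N(0,s^2)$ density over these intervals sum to at most $1/\rho+1/s\le2/\rho$. Therefore
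$$
P(t\in\mathcal E)\le\frac{4N\Delta}{\rho}=\frac{512N^3a^{32}}{\beta^2}\le512\cdot6^3a^8 .
$$
A union bound over the basis of $W$, together with (3), bounds the failure probability by $2^{23}a^6+64a^2\le a$. ∎

The second lemma passes from an operator norm to a Frobenius norm at no cost in the dimension. It is the step that reaches nonlinear features. The variance computation in its proof is of the kind used in central limit theorems for Gaussian polynomials [6].

**Lemma 2.** *With probability at least $1-a$, every unit vector $b$ with*
$$
|b^TJ(\mu)|\le a^{32},\qquad \max_{|w|=1}|b^T\partial_wJ(\mu)|\le a^{32}
$$
*satisfies $\sum_{l\le d}|b^T\partial_lJ(\mu)|^2\le a^2$.*

**Proof.** Put $\tau=a^4$ and $\Sigma=\sum_lS_l^TS_l$. Let $Q$ be the spectral projector of $\bar J^T\bar J+\Sigma$ onto the eigenvalues at most $\tau^2$. This matrix has trace at most 2, so
$$
\mathrm{rank}(I-Q)\le2/\tau^2,\qquad \|\bar JQ\|_{\rm op}\le\tau,\qquad \|Q\Sigma Q\|_{\rm op}\le\tau^2 .
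$$
Let $X=\sum_l\xi_lS_lQ$. Each entry of $XX^T$ is a quadratic form in $\xi$, and $\mathrm{Var}(\xi^TM\xi)\le2|M|^2$ for any matrix $M$. Since $\mathrm{tr}\,\Sigma\le1$,
$$
E|XX^T-EXX^T|^2\le2\sum_{l,l'}|S_lQS_{l'}^T|^2=2\,\mathrm{tr}\big((Q\Sigma Q)^2\big)\le2\tau^2 .
$$
Combine this with (3). Outside an event of probability $128a^2+8192a^4\le a$, we have
$$
|XX^T-EXX^T|\le a^2/64,\qquad |\nabla J(\mu)-S|\le a/8,\qquad |\mathcal R|\le sa/8 .
$$
These three bounds do not involve $b$.

Now let $b$ satisfy the hypotheses. Since $sX=(J(\mu)-\bar J-\mathcal R)Q$,
$$
|b^TX|\le(a^{32}+\tau)/s+a/8\le a/4 .
$$
Consequently
$$
\sum_l|b^TS_lQ|^2=b^T(EXX^T)b\le|b^TX|^2+a^2/64\le(3a/8)^2 .
$$
Let $Y$ be the matrix with rows $b^T\partial_lJ(\mu)$, $l\le d$. The last display gives $|YQ|\le3a/8+a/8=a/2$. By hypothesis $\|Y\|_{\rm op}\le a^{32}$, so $|Y(I-Q)|\le\sqrt2\,a^{32}/\tau\le a/2$. Hence $|Y|\le a$. ∎

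### A.2 Proof of Theorem 1

In this proof, divide all the tensors $T_j^f(z)$ by $\sqrt{(R+2)!}$. By (1), every arrangement of $T_j^f(\cdot)$ as a matrix, with $j\le R$, then meets the conditions of Section A.1. Closedness is preserved, and it suffices to prove sufficiency with $a_0$ in place of $\kappa$.

Define $a_{t+1}=(a_t/R)^{32}$. By induction $a_t\ge(a_0/R)^{64^t}$, so $\eta\le a_{3R+1}$. We apply the lemmas as follows.

- For $2\le j<R$, apply Lemma 1 to $T_j^f(\cdot)$ with the last slot indexing columns. Take $\mathcal B$ to be all products of $j-1$ unit vectors, $\mathcal C$ the unit sphere, and $a=a_{3R-j}/R$.
- For $0\le l<j<R$ and $t\in\{0,R+1\}$, apply Lemma 2 to $T_j^f(\cdot)$ with the last $l$ slots indexing columns and $a=a_{t+R-l-1}$.

There are at most $3R^2$ applications, and each fails with probability at most $a_0$. So all of them succeed with probability at least $1-\delta/2$. This event does not refer to any feature system, and the rest of the proof is deterministic. Let $V$ be $\eta$-closed and let $P$ project onto $V_1$.

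*Part 1: linear features in the injective norm.* We show that
$$
\|T_j[v]\|_{\rm inj}\le a_{3R+1-j}\qquad\text{for all unit } v\perp V_1\text{ and }1\le j\le R. \tag{6}
$$
The case $j=1$ follows from (C2), and the case $j=2$ from (C1).

Assume (6) for some $2\le j<R$. Take unit $v,v'\perp V_1$ and any unit vectors $u_1,\dots,u_{j-2},w$. By (6) and the symmetry of $T_j$, the pair $b=v\otimes u_1\otimes\cdots\otimes u_{j-2}$, $c=v'$ satisfies (4). Lemma 1 yields
$$
|\langle T_{j+1},v\otimes v'\otimes u_1\otimes\cdots\otimes u_{j-2}\otimes w\rangle|\le a_{3R-j}/R . \tag{7}
$$
Now consider $\langle T_{j+1},v\otimes w_1\otimes\cdots\otimes w_j\rangle$ for unit vectors $w_l$, and replace each $w_l$ by $Pw_l$ in turn. By (7), each replacement changes the value by at most $a_{3R-j}/R$. By (C2), the final value is at most $\eta\le a_{3R-j}/R$ in absolute value. As $j+1\le R$, this proves (6) for $j+1$.

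*Part 2: from the injective norm to the Frobenius norm.* Let $t\in\{0,R+1\}$, and let $B$ be any unit tensor of order $i\ge1$. We claim that
$$
\max_{i\le j\le R}\|T_j[B]\|_{\rm inj}\le a_{t+R}\quad\Longrightarrow\quad\max_{i\le j\le R}|T_j[B]|\le a_t . \tag{8}
$$
We prove by induction on the number $l$ of free slots that
$$
\big|T_{i+r+l}[B\otimes w_1\otimes\cdots\otimes w_r]\big|\le a_{t+R-l} \tag{9}
$$
for all $r\ge0$ with $i+r+l\le R$ and all unit vectors $w_1,\dots,w_r$. For $l=0$, this is the hypothesis of (8).

Suppose (9) holds for $l$, and let $j=i+r+l<R$. Let $J$ be $T_j^f(\cdot)$ with $l$ column slots, and let $b=B\otimes w_1\otimes\cdots\otimes w_r$. Using (9) with $r$ vectors and with $r+1$ vectors gives, for every unit $w$,
$$
|b^TJ(\mu)|=|T_j[b]|\le a_{t+R-l},\qquad |b^T\partial_wJ(\mu)|=|T_{j+1}[b\otimes w]|\le a_{t+R-l}.
$$
Since $a_{t+R-l}\le a_{t+R-l-1}^{32}$, Lemma 2 gives $|T_{j+1}[b]|\le a_{t+R-l-1}$. This is (9) for $l+1$. Taking $r=0$ in (9) proves (8).

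*Part 3: polynomial features.* The bound in (6) is at most $a_{2R+1}$. So (8) with $t=R+1$ gives
$$
|T_j[v]|\le a_{R+1}\qquad\text{for all unit } v\perp V_1\text{ and }1\le j\le R. \tag{10}
$$
Let $i\le k$ and let $B\perp V_i$ be a unit tensor. In $\langle T_j,B\otimes w_1\otimes\cdots\otimes w_{j-i}\rangle$, replace each unit vector $w_l$ by $Pw_l$ in turn. Each replacement costs at most $a_{R+1}$, by (10) and the Cauchy–Schwarz inequality. The final value is at most $\eta$ in absolute value, by (C2). Hence
$$
\|T_j[B]\|_{\rm inj}\le Ra_{R+1}\le a_R\qquad\text{for } i\le j\le R .
$$
Now (8) with $t=0$ gives $|T_j[B]|\le a_0$. ∎

### A.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $e=\mu-\hat\mu$. We require the following accuracy from every estimate that the algorithm computes.

- **(E1)** $|e|\le\min(\eta,\alpha)/(8\cdot2^R\sqrt{(R+1)!})$.
- **(E2)** $\|\hat T_2-T_2\|_{\rm op}\le\eta/4$ and $|\hat M_{i,j}-M_{i,j}|\le\eta/4$.
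- **(E3)** The estimate of $\Gamma_i^\pi$ has Frobenius error at most $\lambda$.
- **(E4)** $\|\hat H_Z(x)-H_Z(x-\mu)\|_2\le\alpha$, where the norm is over $x$.
- **(E5)** The estimate of $E[(y-\pi)t]$ has error at most $\alpha/4$.

We first prove correctness under these conditions and the event of Theorem 1. We then bound the cost of ensuring them.

*Steps 1 and 2.* Since $|T_2|^2\le2$, Weyl's inequality bounds the initial dimension of $V_1$ by $32/\eta^2$. Condition (C1) holds initially and is preserved as $V_1$ grows.

When a vector $v$ is added, $|v^TM_{1,j}|>\eta/4$ for some $j$. So the potential $\sum_{j=1}^R|P^{\otimes j}T_j|^2$ increases by more than $\eta^2/16$. By (1), the potential never exceeds $2R!$. Step 1 therefore stops with $\dim V_1\le64R!/\eta^2$.

At that point $\|(I-P)M_{1,j}\|_{\rm op}\le\eta$ for all $j$, which gives (C2) for $i=1$. For $i\ge2$, a unit $B\perp V_i$ has $B^T\hat M_{i,j}=0$, so (E2) gives (C2). By Theorem 1, $V$ is $\kappa$-sufficient for $f$. Moreover $\dim V_i\le R(64R!/\eta^2)^R$.

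*The features of $\pi$.* Let $U(\zeta)=E_\xi[\pi(\hat\mu+(\zeta+\xi)/\sqrt2)H_i(\xi)]$. Then $\Gamma^\pi_i=E[UU^T]$, which has trace at most $i!$. Expand $\pi(\hat\mu+\cdot)$ in Hermite tensors, and use
$$
H_j\Big(\frac{\zeta+\xi}{\sqrt2}\Big)=2^{-j/2}\sum_{l=0}^j\binom jl\,\mathrm{Sym}\big(H_l(\xi)\otimes H_{j-l}(\zeta)\big).
$$
This gives $\langle B,U(\zeta)\rangle=\sum_{j\ge i}2^{-j/2}\langle T_j^\pi(\hat\mu)[B],H_{j-i}(\zeta)\rangle/(j-i)!$, and hence
$$
B^T\Gamma_i^\pi B=\sum_{j\ge i}\frac{|T_j^\pi(\hat\mu)[B]|^2}{2^j\,(j-i)!}. \tag{11}
$$
By (E3), $\dim V_i^\pi\le k!/\lambda$, and every unit $B\perp V_i^\pi$ has $B^T\Gamma_i^\pi B\le3\lambda$. So (11) gives $|T_j^\pi(\hat\mu)[B]|\le\kappa/2$ for $j\le R$. By (1) and (E1),
$$
|T_j^\pi(\hat\mu)-T_j^\pi(\mu)|\le\sqrt{(R+1)!}\,|e|\le\kappa/2 .
$$
Thus the system $(V_i+V_i^\pi)_{i\le k}$ is $\kappa$-sufficient for both $f$ and $\pi$, and its dimensions are at most $D$.

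*Termination of Step 3.* By (E4), every test satisfies $\|t\|_2\le1$. An update occurs only if $|E[(y-\pi)t]|>\alpha/2$, and the estimate then has the correct sign. Clipping cannot increase $|y-\pi|$. So each update lowers $E(y-\pi)^2$ by at least $\alpha^2/4$. This risk starts at most at one, so there are at most $4/\alpha^2$ updates. At termination,
$$
|E[(y-\pi)t]|\le\alpha\quad\text{for every test } t. \tag{12}
$$

*The error bounds.* For an atom $Z$ of order $j$, put
$$
\ell(Z)=E[(y-\pi)H_Z(x-\mu)]=\langle T_j^f(\mu)-T_j^\pi(\mu),Z\rangle .
$$
If $Z$ is basic, then (12) and (E4) give $|\ell(Z)|\le2\sqrt{R!}\,\alpha+2\alpha\le4\sqrt{R!}\,\alpha$.

For a general atom, project its factors one at a time onto the spaces $V_i+V_i^\pi$. By sufficiency and symmetry, each projection changes $\ell$ by at most $2\kappa$. The projected atom is a combination of basic atoms whose coefficients have absolute sum at most $D^{R/2}$. Therefore every atom satisfies
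$$
|\ell(Z)|\le2R\kappa+4D^{R/2}\sqrt{R!}\,\alpha=\frac{\varepsilon}{8A}.
$$
Since $|y-\pi|\le2$, Assumption 2 gives $|E[(y-\pi)h]|\le\varepsilon/4$ for all $h\in\mathcal H$.

Using the test $\pi$ in (12),
$$
E(y-\pi)^2-E(y-h)^2=2E[(y-\pi)(h-\pi)]-E(h-\pi)^2\le\varepsilon/2+2\alpha\le\varepsilon .
$$
Using the test $\mathrm{sign}(\pi)$,
$$
E[y\,\mathrm{sign}\,\pi]\ge E|\pi|-\alpha\ge E[\pi h]-\alpha\ge E[yh]-\varepsilon/4-\alpha .
$$
For $\pm1$-valued $y$ and $h$ we have $P(y\ne h)=(1-E[yh])/2$, so the classification bound follows.

*The cost of the estimates.* Below, $\Lambda_0$ denotes a quantity bounded by $(kD)^{O(R)}(\alpha\delta)^{-O(1)}$, which may change between occurrences. The algorithm computes at most $\Lambda_0$ vector, matrix or function estimates. It suffices that each fail with conditional probability at most $\delta/(2\Lambda_0)$, given that the earlier ones succeeded.

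Condition (E1) needs $\Lambda_0d$ examples, by Chebyshev's inequality.

For (E2), let $Z$ have order $j$, with $|Z|\le1$ and $|e|\le1$. The binomial expansion of $E_g(\xi+e+\mathrm ig)^{\otimes j}$ gives
$$
\|H_Z(\xi+e)-H_Z(\xi)\|_2\le2^j\sqrt{j!}\,|e| . \tag{13}
$$
Under (E1), the biases of $\hat T_2$ and $\hat M_{i,j}$ are thus at most $\eta/8$ in Frobenius norm. Each of the at most $d^kD^R$ entries of $\hat M_{i,j}$ averages variables with second moment at most $4R!$. So $\Lambda_0d^k$ examples suffice for $\hat M_{i,j}$. Here $Z$ is a product of vectors, and Wick's formula evaluates $H_Z$ in time $R^{O(R)}d$.

For $\hat T_2$, the variables $y(\langle v,\xi+e\rangle^2-1)$ with $|v|=1$ are sub-exponential with an absolute constant. Bernstein's inequality and a $1/4$-net of the sphere, of size $9^d$, show that $\Lambda_0d$ examples suffice.

For (E3), the random matrix in (2) has mean squared norm at most $(i!\,d^i)^2$. So $\Lambda_0d^{2k}$ simulations suffice.

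For (E4), we have $E|\langle Z,(\xi+\mathrm ig)^{\otimes j}\rangle|^2=2^jj!\,|\mathrm{Sym}\,Z|^2$. By the binomial expansion, each summand of $\hat H_Z$ has $L^2$ norm at most $3^j\sqrt{j!}$ jointly in $(x,g_s)$. Its mean over $g_s$ is $H_Z(x-\hat\mu)$. So $N=\Lambda_0$ suffices, by Markov's inequality and (13).

Condition (E5) needs $\Lambda_0$ examples, because $E[(y-\pi)^2t^2]\le4$.

The predictor is built by at most $4/\alpha^2$ successive updates, so one evaluation takes time $\Lambda_0d^k$. Each simulation in (2) then takes time $\Lambda_0d^{2k}$, for a total of $\Lambda_0d^{4k}$. All other computations fit within this bound. Finally, the choices in Section 2.3 give $\Lambda_0\le\eta^{-O(R^2)}\le(A/(\sigma\delta\varepsilon))^{C^R}$. ∎

**Proof of Theorem 3.** Take $\hat\mu=\mu=0$. In (2), replace the two values of $\pi$ by labels queried at the two points. This gives an unbiased estimate of $\Gamma_i^f$ with the same moment bound. By (11), thresholding it at $2\lambda$ yields a system that is $\kappa$-sufficient for $f$, with dimensions at most $k!/\lambda$.

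Run Step 3 with this system, with $D=2k!/\lambda$ and the corresponding $\alpha$. The preceding proof applies, now with $\Lambda_0=(AR!/\varepsilon)^{O(R)}\delta^{-O(1)}$. The statement for $\mathcal P_{k,m}$ uses the values of $R$ and $A$ found in the proof of Corollary 1. ∎

### A.4 Proofs for the examples

Let $\Pi_R$ be the orthogonal projection in $L^2(N(\mu,I))$ onto polynomials of degree at most $R$.

**Lemma 3.** *Let $\phi:\mathbb R^m\to[-1,1]$ be measurable, let $0<\gamma\le1$, and put $\phi_\gamma(t)=E\phi(t+\gamma g)$. Let $p=(p_1,\dots,p_m)$ consist of polynomials of degree at most $k$ and variance at most one. Then $\Pi_R(\phi_\gamma\circ p)=\sum_sc_sH_{Z_s}(x-\mu)$ for some atoms $Z_s$, with*
$$
\sum_s|c_s|\le(R+1)\big(m(kR)^k/\gamma\big)^R .
$$

**Proof.** Put $\tilde h=\phi_\gamma\circ p$. By Gaussian integration by parts, its Hermite component of degree $j$ is $\langle E\nabla^j\tilde h,H_j(x-\mu)\rangle/j!$.

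By the chain rule, $\nabla^j\tilde h(x)$ is a sum over partitions of the $j$ slots into blocks, with one index in $\{1,\dots,m\}$ for each block. There are at most $j!\,m^j$ terms. Up to a permutation of slots, which does not affect the pairing with $H_j$, each term has the form
$$
(\partial_{l_1}\cdots\partial_{l_r}\phi_\gamma)(p(x))\ \nabla^{i_1}p_{l_1}(x)\otimes\cdots\otimes\nabla^{i_r}p_{l_r}(x).
$$
It vanishes unless all block sizes are at most $k$. So it is a multiple of an atom.

As in (1), the scalar factor is at most $\sqrt{j!}\,\gamma^{-j}$ in absolute value. For $i\ge1$, the Hermite expansion gives $E|\nabla^ip_l|^2\le k!\,\mathrm{Var}\,p_l\le k!$. Hölder's inequality and hypercontractivity then bound the expected product of the norms of the tensor factors by $(R^{k/2}\sqrt{k!})^j$.

The component of degree $j$ is therefore an integral of Hermite polynomials of atoms, with total weight at most $(m(kR)^k/\gamma)^j$. The atoms form a compact set in a finite-dimensional space, so the integral equals a finite combination with no larger weight. Summing over $0\le j\le R$ proves the lemma. ∎

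**Proof of Corollary 1.** We use two published facts about a polynomial $p$ of degree at most $k$ in a standard Gaussian vector. Both apply under $N(\mu,I)$, since translation preserves the degree.

- Carbery and Wright [1]: $P(|p|\le t\|p\|_2)\le Ck\,t^{1/k}$ for $t>0$ and $p\neq0$, where $C$ is an absolute constant.
- Kane [18]: if two standard Gaussian vectors have correlation $\cos\theta$, with $0\le\theta\le\pi/2$, then $\mathrm{sign}\,p$ differs at them with probability at most $k\theta/\pi$. Here $\pi$ is the usual constant.

Let $h\in\mathcal P_{k,m}$, and let $W_j$ be the squared norm of its Hermite component of degree $j$. The second fact and a union bound give $\sum_j(1-\cos^j\theta)W_j\le2mk\theta/\pi$. Take $\theta=R^{-1/2}$ and use $\cos\theta\le e^{-\theta^2/2}$. This yields $\|h-\Pi_Rh\|_2^2\le2mk/\sqrt R$, which is at most $(\varepsilon/32)^2$ for a suitable $R=O(m^2k^2/\varepsilon^4)$.

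Replace any zero polynomial by the constant 1, and normalize so that $\|p_l\|_2=1$. Let $\phi(t)=\Phi(\mathrm{sign}\,t_1,\dots,\mathrm{sign}\,t_m)$ and $\tilde h=\phi_\gamma\circ p$. By the first fact,
$$
\|h-\tilde h\|_2^2\le2E|h-\tilde h|\le4\sum_lP(|p_l|\le\gamma|g_l|)\le4Cmk\,\gamma^{1/k}.
$$
This is at most $(\varepsilon/32)^2$ for $\gamma=(c\varepsilon^2/(mk))^k$, with $c$ a small absolute constant. Hence $\|h-\Pi_R\tilde h\|_2\le\varepsilon/16$. By Lemma 3, Assumption 2 holds with $\log A=O(kR\log R)$. Theorem 2 completes the proof. ∎

**Proof of Corollary 2.** Take $\gamma=\varepsilon/(32L\sqrt m)$, so that $|\phi_\gamma-\phi|\le\varepsilon/32$ everywhere. The function $\phi_\gamma$ is $L$-Lipschitz. So $\tilde h=\phi_\gamma\circ p$ satisfies
$$
\|\tilde h-\Pi_R\tilde h\|_2^2\le\frac{E|\nabla\tilde h|^2}{R}\le\frac{L^2\sum_lE|\nabla p_l|^2}{R}\le\frac{L^2mk}{R}.
$$
With $R=\lceil1024L^2mk/\varepsilon^2\rceil$, Lemma 3 gives Assumption 2 with $\log A=O(kR\log R)$. Now apply Theorem 2. ∎

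**Proof of Proposition 1.** Let $N=\binom dk$ and $\psi(x)=N^{-1/2}(\prod_{i\in S}x_i)_{|S|=k}$. Draw $\theta\sim N(0,I_N)$ independently of $\mu$, and set $y=\mathrm{sign}\langle\theta,\psi(x)\rangle$.

For large $d$, we have $|\mu|^2\le2d$ with probability at least $0.9$. Fix such a $\mu$, and put $M=E[\psi\psi^T]$. Maclaurin's inequality gives $\mathrm{tr}\,M\le3^k$. The degree-$k$ Hermite component of $\langle v,\psi\rangle$ has squared norm $|v|^2/N$, so $M\succeq I/N$.

Let $Q$ project onto the eigenvalues of $M$ that are at most $2\cdot3^k/N$. Its rank is at least $N/2$, so $E|Q\psi|^2\ge1/2$. By hypercontractivity and the Paley–Zygmund inequality, $P(|Q\psi|\ge1/2)\ge9^{-k}/4$.

Write $\theta'=(I-Q)\theta$ and $\theta''=Q\theta$. With probability at least $0.9$, we have $E_x\langle\theta',\psi\rangle^2\le10\cdot3^k$. Fix such a $\theta'$. By Markov's inequality there is a constant $C_k$ such that, with $x$-probability at least $9^{-k}/8$,
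$$
|Q\psi(x)|\ge1/2\quad\text{and}\quad|\langle\theta',\psi(x)\rangle|\le C_k .
$$

For a fixed classifier $h$, define
$$
F(\theta'')=E_x\min\big\{1,\big(-h(x)\langle\theta,\psi(x)\rangle\big)_+\big\}.
$$
The error of $h$ is at least $F$. The mean of $F$ over $\theta''$ is at least
$$
2\varepsilon_k:=\frac{9^{-k}}8\,P\big(N(0,1)\ge2C_k+2\big).
$$
Moreover, $F$ is $(2\cdot3^k/N)^{1/2}$-Lipschitz on the range of $Q$. Gaussian concentration gives $P(F\le\varepsilon_k)\le\exp(-\varepsilon_k^2N/(4\cdot3^k))$.

Condition also on the $n$ inputs and on the learner's internal randomness, which are independent of $\theta''$. The learner then has at most $2^n$ possible outputs, one for each label vector. Its overall success probability is therefore at most $0.2+2^n\exp(-\varepsilon_k^2N/(4\cdot3^k))$. For this to reach $1/2$, we need $n\ge c_kd^k$ when $d$ is large. ∎
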